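# When Does Approximate Factorization Overcome the Curse of Dimensionality? A Sharp Threshold with Unknown Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factored models make reinforcement learning possible in exponentially large state spaces, but real systems factor only approximately and the best factorization is seldom known. We determine when an approximate factorization is enough, given a generative model. Suppose that a discounted Markov decision process on $n$ variables is within total variation $\Delta$ of a factored one in which each variable depends on a scope with at most $W$ configurations. Let $H$ be the effective horizon. The worst-case sample complexity of finding an $\epsilon$-optimal policy has a threshold at $\epsilon\asymp WH^2\Delta$, which we locate up to absolute constants. With the other parameters fixed, $O(n\log n)$ samples suffice above the threshold, even if the scopes are unknown. Below it, $e^{\Omega(n)}$ samples are necessary, even if they are known. At a polylogarithmic distance above the threshold, the sample complexity is $\widetilde\Theta(nWH^3/\epsilon^2)$ in both cases, so ignorance of the structure costs only logarithmic factors. Our algorithms extend to unknown groupings of correlated variables.

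## 1 Introduction

Learning a near-optimal policy in a general Markov decision process (MDP) takes a number of samples proportional to the number of state-action pairs (Azar et al., 2013). This number is exponential in the number of variables describing the system. Factored MDPs avoid that cost by assuming that the variables move independently, each in response to a few others (Kearns and Koller, 1999; Osband and Van Roy, 2014).

The assumption rarely holds exactly. Lu et al. (2024) therefore proposed *approximate factorization*: choose a factorization scheme, fit a product of estimated marginals, and accept a bias in exchange for fewer samples. Two issues remain. The scheme must be supplied by the user. Moreover, the bias is controlled by the distance to the *worst* product of marginals, which can be $n$ times the distance to the *best* factored model (Section 3.2). This leaves the basic question open:

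> If an MDP is close to some factored MDP, can it be solved with few samples?

We show that the answer depends on a single ratio, and we find its critical value.

### 1.1 Contributions

Let there be $n$ state variables and $n$ action variables with $q$ values each. Suppose that the kernel is within $\Delta$ of one in which every state variable has $d$ parents. Put $W=q^d$ and $H=(1-\gamma)^{-1}$. A perturbation of size $\Delta$ can move values by order $H^2\Delta$. Thus $\rho=\epsilon/(H^2\Delta)$ is the factor by which a learner may amplify the approximation error.

| Permitted amplification | Minimax sample complexity |
|---|---|
| $\rho\ge CW\log^2W\log n$ | $\widetilde\Theta(nWH^3/\epsilon^2)$ |
| $\rho\ge CW$ | $\widetilde O(nqW^3H^3/\epsilon^2)$ |
| $C\le\rho\le W/512$ | between $e^{\Omega(n/(d\rho))}$ and $W^{O(n/\rho)}\,\widetilde O(nW^2H^3/\epsilon^2)$ |

All upper bounds hold for unknown scopes, and all lower bounds hold for known scopes.

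**A Sharp Threshold.** A model-based algorithm has bias $O(WH^2\Delta)$, with no dependence on $n$ (Theorem 1). Improving this bias by more than a constant factor takes exponentially many queries (Theorem 3). The upper bound rests on an extrapolation inequality: the largest distance between two factored kernels is at most $O(W)$ times their average distance, even when their scopes differ.

**Optimal Learning without the Scheme.** A model-free algorithm attains the optimal known-structure sample complexity, up to logarithms, without knowing the scopes or $\Delta$ (Theorem 2). It splices together coordinates from different samples and selects a scheme by testing the invariances that the scheme predicts. It also handles an unknown partition of the state into blocks of any size, at the cost of a further factor of about $W$.

Our results concern samples. The algorithms use exhaustive search and take time exponential in $n$.

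### 1.2 Related Work

**Factored MDPs with Known Structure.** The closest work is Lu et al. (2024). For scopes of size $W$ that cover the variables above, their bound is of order $\kappa_pWH^3\epsilon^{-2}\log(|\mathcal S||\mathcal A|)$. Here $\kappa_p\le n$ is a coloring number, and the logarithm is itself of order $n$. Lu (2026) gives minimax bounds for constrained problems with known, exact scopes. Tian et al. (2020) and Chen et al. (2021) bound regret under exact factorization. We know of no earlier lower bound for factored MDPs that involves $\Delta$.

**Structure Learning.** Strehl et al. (2007), Diuk et al. (2009) and Rosenberg and Mansour (2021) learn exact scopes online. Their bounds grow polynomially with the number of candidate scopes, whereas ours, with a generative model, grow polylogarithmically. The consistency tests of Strehl et al. and of Rosenberg and Mansour use the union of two scopes, which has up to $W^2$ configurations. We avoid this square by using short paths in a sparse design.

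**Misspecification.** With linear features, polynomially many queries force an amplification of about the square root of the dimension (Du et al., 2020; Lattimore et al., 2020). Our hard instances use their device of erasing a signal wherever it is small, together with an OR of rare events in the spirit of Rosenberg and Mansour (2021). The answer differs, since the amplification here does not grow with the dimension. Robust learning of Bayesian networks (Cheng et al., 2018) controls a single joint distribution, while we need accuracy at every state-action pair.

**Borrowed Tools.** Splicing transitions under a given factorization appears in Pitis et al. (2020). Comparing two estimators through their composition goes back to Goldenshluger and Lepski (2011). We also use minimum-distance estimation (Yatracos, 1985), variance reduction (Sidford et al., 2018; Wainwright, 2019), and the idea of building a policy from all value iterates (Scherrer and Lesner, 2012). Lemma A.2(a,b) is a form of a theorem of Avital et al. (2026).

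## 2 Model and Background

An MDP has finite state and action spaces $\mathcal S,\mathcal A$, a kernel $P$, a reward $r:\mathcal X\to[0,1]$ on $\mathcal X=\mathcal S\times\mathcal A$, and a discount $\gamma\in(0,1)$. Write $H=(1-\gamma)^{-1}$. Let $P(x)$ be the next-state law at $x$, and let $Pv(x)$ be the mean of $v$ under it. The functions $V^\pi,Q^\pi,V^*,Q^*$ are the usual discounted values, with a subscript for the kernel when needed. All norms are supremum norms.

A query at $x\in\mathcal X$ returns an independent draw from $P(x)$. Unlike Lu et al. (2024), we take $r$ to be known, but we allow it to be arbitrary. Observed local rewards can be modeled as extra state variables that are paid one step later.

We assume
$$\mathcal S=\prod_{i=1}^n\mathcal S_i,\qquad \mathcal X=\prod_{j=1}^p\mathcal X_j,\qquad |\mathcal X_j|\ge2 .$$
No relation between these two products is used. For $Z\subseteq[p]$, write $x\sim_Zx'$ if $x[Z]=x'[Z]$. The symbols $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides powers of logarithms of $n,p,W,H,1/\epsilon,1/\delta$. It never hides $\log|\mathcal S|$.

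## 3 Approximate Factorization with an Unknown Scheme

### 3.1 Distance to the Best Factorization

**Definition 1.** A *scheme* $\omega=\{(B_k,Z_k)\}_k$ consists of a partition of $[n]$ into blocks $B_k$ and a scope $Z_k\subseteq[p]$ for each block. Let $\mathcal F_\omega$ be the set of kernels
$$F(s'\mid x)=\prod_kF_k\big(s'[B_k]\mid x[Z_k]\big).$$
For integers $W\ge2$ and $1\le b\le n$, let $\Omega=\Omega(W,b)$ contain all schemes with $|\mathcal X[Z_k]|\le W$ and $|B_k|\le b$ for all $k$. The *approximation error* of $P$ is
$$\Delta_{W,b}(P)=\min_{\omega\in\Omega}\ \min_{F\in\mathcal F_\omega}\ \max_{x}\ \mathrm{TV}\big(P(x),F(x)\big).$$

In the upper bounds, $\Delta$ denotes this quantity. The learner chooses $W$ and $b$, and knows neither $\Delta$ nor the minimizing scheme. The standard factored MDP has $b=1$. So does any problem with a known partition, since its blocks can be taken as the coordinates of $\mathcal S$.

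Put $h=\lceil\log_2W\rceil$, and call a scope *admissible* if $|\mathcal X[Z]|\le W$. There are at most $J=(p+1)^h$ admissible scopes, and $|\Omega|\le(nJ)^n$.

### 3.2 An Illustrative Example

Suppose that $n$ machines all fail together with probability $\Delta$, and otherwise none fails. This law is within $\Delta$ of the product law under which nothing fails. Under the product of its marginals, however, some machine fails with probability $1-(1-\Delta)^n\asymp\min\{1,n\Delta\}$. Multiplying marginals can therefore amplify the error by $n$, even with unlimited data and empty scopes.

The error $\Delta^P_\omega$ of Lu et al. (2024) is a supremum over products of marginals, so it includes this loss. They define it entrywise; we read it in total variation, as the proof of their bias lemma requires. The difference between the two notions of error is why our lower bound does not conflict with their guarantee.

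## 4 Sampling without Structure: Extrapolation and Splicing

Both algorithms must predict transitions at pairs they never query. This section gives one tool for each. The proofs are in Appendix E.

### 4.1 Extrapolation from Uniform Queries

**Lemma 1.** Let $F\in\mathcal F_\omega$ and $F'\in\mathcal F_{\omega'}$, where $\omega,\omega'\in\Omega(W,b)$ and the $n$ output alphabets are arbitrary finite sets. For $u$ uniform on $\mathcal X$,
$$\max_x\mathrm{TV}\big(F(x),F'(x)\big)\le Cb^2W\;\mathbb E_u\mathrm{TV}\big(F(u),F'(u)\big).$$

### 4.2 Splicing Plans

A *round* draws a random seed, uses it to form a list of $M$ state-action pairs, and queries every entry once. Entries may repeat. A *splice* $\tau$ uses only the seed to assign an entry to each $i\in[n]$. The spliced state $y^\tau$ takes its $i$-th coordinate from the response at that entry.

Write $\tau\equiv_\omega\tau'$ if $y^\tau$ and $y^{\tau'}$ have the same law under every $F\in\mathcal F_\omega$. Say that $\tau$ *represents $x$ under $\omega$* if $y^\tau$ has law $F(x)$ under every such $F$.

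**Definition 2.** A round together with a finite set $\mathcal T$ of splices is an *$(M,g)$-plan* if, for all $\omega,\omega'\in\Omega$ and $x\in\mathcal X$, there are $\tau_1,\dots,\tau_g\in\mathcal T$ such that:

- $\tau_1$ represents $x$ under $\omega$, and $\tau_g$ represents $x$ under $\omega'$;
- each consecutive pair is equivalent under $\omega$ or under $\omega'$.

If the data nearly satisfy the equivalences of two schemes, this chain forces the schemes to make nearly the same prediction at $x$.

**Lemma 2.** The following plans exist.

- **Plan I:** $M=O(b^2Wh\log2p)$, $g=2h+5$, and $|\mathcal T|=M^n$.
- **Plan II, for every $b$:** $M=O((Wh\log2p)^2)$, $g=3$, and $|\mathcal T|\le3|\mathcal X||\Omega|^2$.

## 5 Model-Based Reinforcement Learning with Dimension-Free Bias

### 5.1 Algorithm Design

Let $S=\max_{|B|\le b}|\mathcal S[B]|$ and $m=\lceil H\rceil$, and fix a budget $N\ge m$. Let $\mathcal N$ contain the kernels with a scheme in $\Omega$ whose factor entries are multiples of $1/(nSN)$. For a kernel $F$, let $\nu_F$ be the law of $(u,y_1,\dots,y_m)$, where $u$ is uniform and the $y_j$ are independent draws from $F(u)$.

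**Algorithm 1.**

1. Draw $\lfloor N/m\rfloor$ uniform pairs and query each $m$ times. Let $\hat\nu$ be the empirical law of these batches.
2. Choose $\hat F\in\mathcal N$ to minimize $\max_A|\nu_{\hat F}(A)-\hat\nu(A)|$, where $A$ ranges over the sets $\{\nu_{F'}>\nu_{F''}\}$ with $F',F''\in\mathcal N$.
3. Return $\hat F$ and a deterministic optimal policy for it.

### 5.2 Sample Complexity Guarantees

**Theorem 1** (Proof in Appendix B). Let $\Lambda=nWS\log(2npSN)+\log(1/\delta)$. For every kernel $P$, with probability at least $1-\delta$,
$$\|V_P^\pi-V_{\hat F}^\pi\|\le Cb^2W\left(H^2\Delta+\sqrt{H^3\Lambda/N}\right)$$
simultaneously for all rewards and all deterministic policies $\pi$. The returned policy is suboptimal by at most twice this amount at every state.

**Size of the Bias.** The first term contains no factor of $n$, not even a logarithmic one. For $b=1$, Theorem 3 shows that its coefficient $W$ is optimal. The second term is optimal in $n$ and $H$ up to logarithms, but not in $W$ or $S$. The next algorithm removes that loss.

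## 6 Model-Free Reinforcement Learning at the Minimax Rate

### 6.1 Algorithm Design

This algorithm estimates no transition probabilities. It selects a new scheme for each function $v:\mathcal S\to\mathbb R$ whose expectation it needs. Fix an $(M,g)$-plan and a failure probability $\delta'$.

**The estimator $\hat E_\lambda v$.** If $v$ is constant, return it. Otherwise rescale $v$ affinely onto $[0,1]$, and undo the rescaling at the end.

1. Set $\eta=\lambda/(6g^{3/2})$ and run $R=1+\lceil2\eta^{-2}\log(4|\mathcal T|/\delta')\rceil$ fresh rounds. Let $\hat\mu_\tau$ and $\hat\sigma_\tau^2$ be the sample mean and unbiased sample variance of $v(y^\tau)$.
2. Choose $\hat\omega\in\Omega$ to minimize
$$\mathrm{score}(\omega)=\max_{\tau\equiv_\omega\tau'}\max\Big\{|\hat\mu_\tau-\hat\mu_{\tau'}|-\eta(\hat\sigma_\tau+\hat\sigma_{\tau'}),\ (\hat\sigma_\tau-\hat\sigma_{\tau'})^2\Big\},$$
where $\tau,\tau'\in\mathcal T$.
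3. Set $\hat E_\lambda v(x)=\hat\mu_\tau$ for any $\tau\in\mathcal T$ that represents $x$ under $\hat\omega$.

We use this estimator in variance-reduced value iteration. Given $\epsilon\in(0,1]$, set
$$\lambda_1=\frac{\epsilon}{100H^{3/2}},\quad\lambda_2=\frac1{100H},\quad T=\lceil6H\rceil,\quad E=1+\Big\lceil\log_2\frac H\epsilon\Big\rceil,\quad\delta'=\frac{\delta}{E(T+1)}.$$

**Algorithm 2.** Start with $V=0$ and repeat the following epoch $E$ times.

1. Compute $w=\hat E_{\lambda_1}V$ and set $U_0=0$.
2. For $t=1,\dots,T$, set $Q_t=r+\gamma w+\gamma\hat E_{\lambda_2}U_{t-1}$ and $U_t(s)=\max_aQ_t(s,a)-V(s)$.
3. Replace $V$ by $V+U_T$, clipped to $[0,H]$.

From the last epoch, return $\hat Q=Q_T$, clipped to $[0,H]$. Also return the policy $\hat\pi$ that plays, at $s$, the action of a pair $(t,a)$ maximizing $Q_t(s,a)+t\|U_T\|/T$.

### 6.2 Sample Complexity Guarantees

**Theorem 2** (Proof in Appendix C). For every MDP and $\epsilon\in(0,1]$, Algorithm 2 makes
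$$O\left(\frac{Mg^3H^3}{\epsilon^2}\,\log\frac{2H}\epsilon\,\log\frac{2H|\mathcal T|}{\epsilon\delta}\right)$$
queries, and with probability at least $1-\delta$,
$$\max\big\{\|\hat Q-Q^*\|,\ \|V^*-V^{\hat\pi}\|\big\}\le C\big(\epsilon+g\min\{M,n\}H^2\Delta\big).$$
In particular, the two plans give:

| Plan | Queries | Bias |
|---|---|---|
| I | $\widetilde O(b^2nWH^3/\epsilon^2)$ | $\widetilde O(\min\{b^2W,n\})\,H^2\Delta$ |
| II | $\widetilde O((n+\log\lvert\mathcal X\rvert)W^2H^3/\epsilon^2)$ | $\min\{\widetilde O(W^2),O(n)\}\,H^2\Delta$ |

**Comparison to Prior Work.** When distinct scopes of size $W$ share an action variable, the bound of Lu et al. (2024) can be of order $n^2WH^3/\epsilon^2$. Plan I saves a factor $n$, needs no scopes, competes with the best factored kernel, and gives a policy as accurate as its value estimate. Plan II competes with every scheme whose scopes have size at most $W$, whatever its blocks.

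**Choosing the Width.** For a fixed initial state, $W$ and $b$ can also be selected from data. Split half of a budget $N$ evenly among their dyadic values. Use the other half to evaluate the resulting policies by rollouts, which has error $\widetilde O(\sqrt{H^3/N})$ by Hoeffding's inequality. Up to logarithms, now including $\log N$, the best policy has loss at most
$$\min_{W,b}\Big\{\sqrt{b^2nWH^3/N}+\min\{b^2W,n\}H^2\Delta_{W,b}(P)\Big\}.$$
The minimum is over the pairs whose share of the budget suffices for $\epsilon=1$.

## 7 Lower Bounds and the Threshold

Fix $q\ge2$, $2\le d\le n$, $W=q^d$ and $\gamma\ge1/2$. Consider all MDPs with $\mathcal S=\mathcal A=\{0,\dots,q-1\}^n$ and $\Delta_{W,1}(P)\le\Delta$. Let $N^*(\epsilon,\Delta)$ be the least number of adaptive queries with which some learner succeeds on each of them with probability at least $0.9$. Success means returning a stationary, possibly randomized, policy with $\|V^*-V^{\hat\pi}\|\le\epsilon$. Put $\rho=\epsilon/(H^2\Delta)$, with $\rho=\infty$ if $\Delta=0$.

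**Theorem 3** (Proof in Appendix D). Let $0<\epsilon\le H/512$.

**(a)** For every $\Delta\ge0$, $N^*\ge cnWH^3/(d\epsilon^2)$.

**(b)** If $\rho\le W/512$, then
$$N^*+1\ge\frac34\exp\left(\frac{cn}{d\max\{1,\rho\}}\right).$$

Both bounds hold even if the scheme is known and the policy is judged at one known initial state.

**Corollary 4** (Proof in Appendix D). For $0<\epsilon\le\min\{1,H/512\}$, the bounds in the table of Section 1.1 hold. In particular, with $q,d,\gamma,\epsilon,\Delta$ fixed and $n\to\infty$,
$$N^*=\begin{cases}O(n\log n)&\text{if }\epsilon\ge CWH^2\Delta,\\ e^{\Omega(n)}&\text{if }\epsilon\le WH^2\Delta/512.\end{cases}$$

**The Role of the Action Space.** The hard instances hide a pattern in the action. The pattern can instead be placed in $n$ extra state variables that never change. Maximizing an $\epsilon/2$-accurate value estimate over those variables yields the same guess of the pattern that the proof uses. Hence both bounds also apply to estimating $Q^*$, the task studied by Lu et al. (2024), even with a single action.

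## 8 Conclusion

In the worst case, an approximate factorization removes the exponential dependence on dimension down to accuracy of order $WH^2\Delta$, and no further. With a generative model, knowing the factorization does not change the order of this threshold. Once the accuracy is polylogarithmically above the threshold, that knowledge saves only logarithmic factors in samples.

Three questions remain open. We attain the optimal bias and the optimal sample complexity with two different algorithms, and one algorithm might achieve both. The dependence on unknown block sizes may be improvable. Finally, we do not know whether these rates can be reached in polynomial time with a planning oracle.

# Appendices

## A Preliminary Definitions and Lemmas

For a kernel $F$, let $\sigma_v(x)$ be the standard deviation of $v$ under $F(x)$. For a deterministic policy $\pi$, let $G^\pi=(I-\gamma F^\pi)^{-1}$. This matrix is nonnegative and has row sums $H$. When we apply it to a function on $\mathcal X$, that function is evaluated at $(s,\pi(s))$.

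Subtracting two Bellman equations gives
$$V_F^\pi-V_{F'}^\pi=\gamma G^\pi(F-F')V_{F'}^\pi.\tag{1}$$
Consequently, two kernels within total variation $\Delta$ at every $x$ have $V^\pi,Q^\pi,V^*,Q^*$ within $H^2\Delta$ of each other.

The next lemma is a version of the total variance bound of Azar et al. (2013).

**Lemma A.1.** For $v:\mathcal S\to[0,H]$,
$$\|\gamma G^\pi\sigma_v\|^2\le2H^2\,\big\|G^\pi|v-\gamma F^\pi v|\big\|.$$
For $v=V_F^\pi$, the right side is at most $2H^3$.

*Proof.* Along $\pi$,
$$\gamma^2\sigma_v^2\le\gamma F^\pi v^2-(\gamma F^\pi v)^2\le-(I-\gamma F^\pi)v^2+2H|v-\gamma F^\pi v|.$$
Apply $G^\pi$, drop the term $-v^2$, and use $(G^\pi f)^2\le H\,G^\pi f^2$. ∎

For distributions $\mu,\nu$ on a finite set and $t\in(0,1]$, define
$$D_t(\mu,\nu)=\frac12\sum_y\min\left\{\frac{|\mu(y)-\nu(y)|}{t},\ \frac{(\mu(y)-\nu(y))^2}{t^2(\mu(y)+\nu(y))}\right\},$$
with $0/0=0$. Equivalently, $D_t=\mathbb E\min\{|\phi|/t,\phi^2/t^2\}$, where $\phi=(\mu-\nu)/(\mu+\nu)$ and the expectation is under $\bar\mu=(\mu+\nu)/2$. Note that $\mathbb E\phi=0$.

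**Lemma A.2.** Let $\mu=\bigotimes_k\mu_k$, $\nu=\bigotimes_k\nu_k$ and $A=\sum_kD_t(\mu_k,\nu_k)$.

(a) If $A\le1$, then $\mathrm{TV}(\mu,\nu)\le4t$.

(b) $\mathrm{TV}(\mu,\nu)\ge c_1t\min\{1,A\}$ for an absolute constant $c_1>0$.

(c) Any four distributions satisfy $D_t(\mu^0,\mu^3)\le18\sum_{j=1}^3D_t(\mu^{j-1},\mu^j)$.

*Proof.* (a) We may assume $t\le1/2$. Let $\phi'_k$ be $\phi_k\mathbf 1\{|\phi_k|\le t\}$ minus its mean. Then $\mu'_k=\bar\mu_k(1+\phi'_k)$ is a distribution, and
$$\sum_k\mathrm{TV}(\mu_k,\mu'_k)\le\sum_k\mathbb E|\phi_k|\mathbf 1\{|\phi_k|>t\}\le t.$$
Also $\chi^2(\bigotimes\mu'_k\,\|\bigotimes\bar\mu_k)=\prod_k(1+\mathbb E\phi_k'^2)-1\le e^{t^2}-1\le2t^2$. Hence $\mathrm{TV}(\mu,\bigotimes\bar\mu_k)\le2t$. The same holds for $\nu$.

(b) Fix a small constant $c_0$. Let $f_k$ be $\phi_k/t$, clipped to $[-1,1]$ and multiplied by $c_0/\max\{1,A\}$. Put $e_k=\mathbb E\phi_kf_k$. Then
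$$\phi_kf_k\ge0,\qquad |f_k|\le c_0,\qquad\sum_k\mathbb Ef_k^2\le c_0^2,\qquad e:=\sum_ke_k=c_0t\min\{1,A\}.$$
Let $\Phi_k=\sqrt{1-f_k^2}+\mathrm if_k$ and $\Phi=\prod_k\Phi_k$, so that $|\Phi|=1$. We have $\nu_k\Phi_k=1+O(c_0)$ and $|\nu_k\Phi_k|\ge1-2\mathbb Ef_k^2$. Thus $|\nu\Phi|\ge1-2c_0^2$. Since $|\Phi_k-1-\mathrm if_k|\le c_0|f_k|$,
$$(\mu_k-\nu_k)\Phi_k=2\,\mathbb E\phi_k(\Phi_k-1)=2e_k(\mathrm i+O(c_0)).$$
Therefore $\mu\Phi/\nu\Phi=\prod_k[1+2e_k(\mathrm i+O(c_0))]=1+2e(\mathrm i+O(c_0))$. For small $c_0$, this gives $2\,\mathrm{TV}(\mu,\nu)\ge|\mu\Phi-\nu\Phi|\ge e$.

(c) View each summand of $D_t$ as a function of the interval with endpoints $\mu(y),\nu(y)$. This function increases under inclusion. The three consecutive intervals cover the interval $I$ between $\mu^0(y)$ and $\mu^3(y)$. So one of them contains a subinterval of $I$ of one third its length. The endpoint sum of that subinterval is at most twice that of $I$. Its summand is therefore at least $1/18$ of the summand of $I$. ∎

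## B Proof of Theorem 1

Let $F$ attain the minimum in Definition 1.

**Step 1. Average error.** Rounding the factors of $F$ gives $F'\in\mathcal N$ with $\mathrm{TV}(\nu_F,\nu_{F'})\le m/N$. Also $\mathrm{TV}(\nu_P,\nu_F)\le m\Delta$, and
$$\log|\mathcal N|\le\log|\Omega|+nWS\log(nSN+1)=O(\Lambda).$$
The distance $\mathrm{TV}(\nu_{\hat F},\nu_{F'})$ is attained on one of the at most $|\mathcal N|^2$ test sets. The choice of $\hat F$ and Hoeffding's inequality give, with probability at least $1-\delta$,
$$\mathrm{TV}(\nu_{\hat F},\nu_{F'})\le2\max_A|\nu_{F'}(A)-\hat\nu(A)|\le C\big(m\Delta+\sqrt{m\Lambda/N}\big).$$
The same bound, with a larger constant, holds for $\mathrm{TV}(\nu_{\hat F},\nu_F)=\mathbb E_u\mathrm{TV}(\hat F(u)^{\otimes m},F(u)^{\otimes m})$.

**Step 2. Uniform error.** The $m$-fold products are factored with the same schemes over the alphabets $\mathcal S_i^m$. By Lemma 1,
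$$\max_x\mathrm{TV}\big(F(x)^{\otimes m},\hat F(x)^{\otimes m}\big)\le\bar e:=Cb^2W\big(H\Delta+\sqrt{H\Lambda/N}\big).$$
Set $t=2\bar e/c_1$. If $t>1/10$, the theorem is trivial because values lie in $[0,H]$. Otherwise Lemma A.2(b) gives $D_t(F(x),\hat F(x))\le1/H$ for every $x$.

Fix $x$ and $v:\mathcal S\to[0,H]$, and put $\mu=F(x)$ and $\nu=\hat F(x)$. Then $(\mu-\nu)v=2\,\mathbb E\phi(v-\mu v)$. The region $|\phi|>t$ contributes at most $2t$. On its complement, $\bar\mu\le2\mu$ and the second moment of $\phi$ is at most $t^2/H$. By Cauchy–Schwarz,
$$|(F-\hat F)v|\le2t+3t\sigma_v/\sqrt H.\tag{2}$$

**Step 3. Values.** Take $v=V^\pi_{\hat F}$, $\xi=\gamma(F-\hat F)v$ and $X=\|G^\pi|\xi|\|$. Along $\pi$ we have $v-\gamma Fv=r-\xi$. Hence (2) and Lemma A.1 give
$$X\le2tH+3t\sqrt{2H(H+X)}\le2tH+5t(H+X),$$
so $X\le14tH$. By (1), $\|V_P^\pi-V_{\hat F}^\pi\|\le H^2\Delta+14tH$. The event in Step 1 depends on neither $r$ nor $\pi$. ∎

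## C Proof of Theorem 2

Let $\omega^\circ$ and $F\in\mathcal F_{\omega^\circ}$ attain the minimum in Definition 1. Put $\beta_0=\min\{M,n\}\Delta$ and $\zeta=18g\beta_0$.

**Lemma C.1.** For fixed $v$, with probability at least $1-\delta'$, at every $x$,
$$|\hat E_\lambda v-Fv|\le\lambda\sigma_v+(\lambda^2+\zeta)(\max v-\min v).$$

*Proof.* We may assume that $v$ takes values in $[0,1]$. Let $(\mu_\tau,\sigma_\tau)$ and $(\mu^\circ_\tau,\sigma^\circ_\tau)$ be the mean and standard deviation of $v(y^\tau)$ under $P$ and under $F$.

Given the seed, a splice reads at most $\min\{M,n\}$ responses. Its two laws are therefore within total variation $\beta_0$. Hence $|\mu_\tau-\mu_\tau^\circ|\le\beta_0$. A variance is the minimum over $z\in[0,1]$ of the mean of $(v-z)^2$, so also $|\sigma_\tau^2-(\sigma_\tau^\circ)^2|\le\beta_0$.

We use Theorem 10 of Maurer and Pontil (2009). For $R\ge2$ i.i.d. variables in $[0,1]$, it states that the sample and true standard deviations differ by more than $\sqrt{2L/(R-1)}$ with probability at most $2e^{-L}$. Take $L=\log(4|\mathcal T|/\delta')$ and combine this with Bernstein's inequality. With probability at least $1-\delta'$, all $\tau\in\mathcal T$ satisfy
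$$|\hat\sigma_\tau-\sigma_\tau|\le\eta,\qquad|\hat\mu_\tau-\mu_\tau|\le\eta\sigma_\tau+\eta^2.$$
With $\beta=\beta_0+\eta^2$, it follows that
$$|\hat\sigma_\tau-\sigma_\tau^\circ|\le\sqrt{2\beta},\qquad|\hat\mu_\tau-\mu^\circ_\tau|\le\eta\hat\sigma_\tau+2\beta.\tag{3}$$
Splices equivalent under $\omega^\circ$ have the same $(\mu^\circ,\sigma^\circ)$. Thus $\mathrm{score}(\hat\omega)\le\mathrm{score}(\omega^\circ)\le8\beta$.

Fix $x$, and let $\tau_0$ be the splice used by the estimator. Take a chain $\tau_1,\dots,\tau_g$ from Definition 2 for $(\hat\omega,\omega^\circ,x)$. Both $\tau_0$ and $\tau_1$ represent $x$ under $\hat\omega$, so they are equivalent under $\hat\omega$. Every one of the $g$ links is therefore controlled by one of the two scores.

At the end of the chain, $\mu^\circ_{\tau_g}=Fv(x)$ and $\sigma^\circ_{\tau_g}=\sigma_v(x)$. The second part of the score and (3) give $\hat\sigma_{\tau_j}\le\sigma_v(x)+5g\sqrt\beta$ for all $j$. Summing the first part along the chain, and using (3) at its end,
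$$\begin{aligned}|\hat\mu_{\tau_0}-Fv(x)|&\le(2g+1)\eta\big(\sigma_v(x)+5g\sqrt\beta\big)+(8g+2)\beta\\&\le3g\eta\,\sigma_v(x)+26g^3\eta^2+18g\beta_0 .\end{aligned}$$
The last line uses $2g^2\eta\sqrt\beta\le g^3\eta^2+g\beta$. Substituting $\eta=\lambda/(6g^{3/2})$ proves the lemma. ∎

Each call uses fresh rounds, so Lemma C.1 holds for all calls with probability at least $1-\delta$. The query count follows from $\lambda_1^{-2}+T\lambda_2^{-2}=O(H^3/\epsilon^2)$.

If $\zeta>1/(100H)$, the error bound is trivial, so assume otherwise. Put $\psi=\epsilon+\zeta H^2$. All values below refer to $F$. By (1), it suffices to prove errors $O(\psi)$ for this kernel.

**Step 1. The reference estimate perturbs the reward.** Consider an epoch with input $V$, and put $D=\|V-V^*\|$ and $\xi=\gamma(w-FV)$. Let $\tilde V^\pi$ and $\tilde V^*$ be the values for the reward $r+\xi$. Then
$$\tilde V^\pi-V^\pi=G^\pi\xi,\qquad|\xi|\le\gamma\lambda_1\sigma_V+(\lambda_1^2+\zeta)H.$$
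Since $\sigma_V\le\sigma_{V^\pi}+\|V-V^\pi\|$, Lemma A.1 gives, for every deterministic $\pi$,
$$\|\tilde V^\pi-V^\pi\|\le\psi+0.01\big(D+\|V^*-V^\pi\|\big).\tag{4}$$
Apply (4) to an optimal policy for $r$ and to an optimal policy $\tilde\pi$ for $r+\xi$. This first gives $\|V^*-V^{\tilde\pi}\|\le3\psi+D$, and then
$$\|\tilde V^*-V^*\|\le2\psi+0.02D.\tag{5}$$

**Step 2. Each epoch contracts.** With $FU$ in place of $\hat E_{\lambda_2}U$, the inner iteration is a $\gamma$-contraction with fixed point $U^*=\tilde V^*-V$. By Lemma C.1, its error at step $t$ is at most
$$(\lambda_2+2\lambda_2^2+2\zeta)\|U_{t-1}\|\le\|U_{t-1}\|/(20H).\tag{6}$$
Therefore
$$\|U_t-U^*\|\le\Big(1-\frac1{2H}\Big)\|U_{t-1}-U^*\|+\frac{\|U^*\|}{20H},$$
and so $\|U_t-U^*\|\le(e^{-t/(2H)}+0.1)\|U^*\|$.

By (5), $\|U^*\|\le1.02D+2\psi$. The next epoch thus starts with error at most
$$0.15(1.02D+2\psi)+2\psi+0.02D\le D/2+3\psi.$$
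In the last epoch $D\le7\psi$. Hence $\|U^*\|$ and all $\|U_t\|$ are $O(\psi)$.

**Step 3. The Q-function.** In the last epoch, $Q_T-Q^*$ equals $\xi+\gamma F(V+U_{T-1}-V^*)$ up to the error (6). Since $\|\xi\|\le\psi$, we get $\|\hat Q-Q^*\|=O(\psi)$.

**Step 4. The policy.** Put $\Gamma=\|U_T\|$ and $\bar U=\max_{1\le t\le T}(U_t+t\Gamma/T)$, with the maximum taken pointwise. Then $\bar U\ge U_T+\Gamma\ge0=U_0$. So $U_{t-1}\le\bar U-(t-1)\Gamma/T$ for all $1\le t\le T$.

Let $(t,a)$ be the maximizing pair at $s$, so that $a=\hat\pi(s)$. By (6),
$$(V+\bar U)(s)=Q_t(s,a)+\frac{t\Gamma}T\le\big[r+\xi+\gamma F(V+\bar U)\big](s,a)+\frac{\|U_{t-1}\|}{20H}+\frac{t-\gamma(t-1)}T\,\Gamma.$$
The coefficient of $\Gamma$ is at most $2/H$, so the last two terms are $O(\psi/H)$. Iterating this inequality along $\hat\pi$ gives
$$\tilde V^{\hat\pi}\ge V+\bar U-O(\psi)\ge V^*-O(\psi).$$
Now (4) yields $\|V^*-V^{\hat\pi}\|\le O(\psi)+0.01\|V^*-V^{\hat\pi}\|$, which completes the proof. ∎

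## D Proofs of Theorem 3 and Corollary 4

**The construction.** Let $K=\lfloor n/d\rfloor$. Group the first $Kd$ action variables into $a_1,\dots,a_K$, each with $W$ values, and ignore the others. Use $K$ state variables as flags and $K$ as latches. All other state variables move to zero.

At each step, flag $k$ becomes $1$ with probability $p_k(a)$ and $0$ otherwise, independently of the other flags. Latch $k$ becomes $1$ if it or flag $k$ is currently nonzero, and $0$ otherwise. The reward is $1$ when some flag or latch is nonzero, and $0$ otherwise. If each $p_k$ depends only on $a_k$, the kernel is factored with a fixed scheme in $\Omega(W,1)$.

Start from the zero state. Suppose that a stationary policy raises some flag there with probability $\varphi$. Its value is
$$\frac{\gamma\varphi H^2}{1+\gamma\varphi H},$$
whose derivative in $\varphi$ is at least $H^2/8$ on $[0,1/H]$.

Draw a hidden pattern $\theta$ uniformly from $[W]^K$. Let $\alpha=256\epsilon/(KH^2)$, which is at most $1/(2KH)$. Both families below satisfy
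$$p_k(a)\le\alpha_0+\alpha\mathbf 1\{a_k=\theta_k\},$$
with equality at $a=\theta$, for some $\alpha_0\le1/(2KH)$. In particular, $\sum_kp_k\le1/H\le1/2$.

On this range, every partial derivative of $1-\prod_k(1-p_k)$ is at least $1/2$. So each mismatch $a_k\ne\theta_k$ lowers $\varphi$ by at least $\alpha/2$. Let $\hat a$ be an action drawn from the returned policy at the zero state. Since $H^2\alpha/16=16\epsilon/K$, an $\epsilon$-optimal policy satisfies
$$\mathbb E\big[\#\{k:\hat a_k\ne\theta_k\}\ \big|\ \hat\pi,\theta\big]\le K/16.\tag{7}$$

**Proof of (a).** Take $\alpha_0=1/(2KH)$ and $p_k(a)=\alpha_0+\alpha\mathbf 1\{a_k=\theta_k\}$. This kernel is exactly factored.

Fix $k$ and the other entries of $\theta$. Compare with the reference kernel that has $p_k\equiv\alpha_0$, which does not depend on $\theta_k$. Only queries with $a_k=\theta_k$ contribute to the KL divergence of the reference transcript from the true one. Each contributes at most $2\alpha^2/\alpha_0$. Under the reference kernel, their expected number averages to at most $N/W$ over $\theta_k$. Pinsker's and Jensen's inequalities give
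$$\Pr(\hat a_k=\theta_k)\le\frac1W+\sqrt{\frac{N\alpha^2}{\alpha_0W}}.$$
By (7), the average of the left side over $k$ is at least $0.9\cdot15/16>3/4$. Since $W\ge4$, we obtain $N\ge\alpha_0W/(4\alpha^2)=cKWH^3/\epsilon^2$. Finally, $K\ge n/(2d)$.

**Proof of (b).** Take $\alpha_0=0$ and
$$t=\min\{\Delta/\alpha,\ K/2\}=\min\{K/(256\rho),\ K/2\}.$$
The assumptions give $t\ge2K/W$. Call an action *revealing* if it matches $\theta$ in more than $t$ places. At revealing actions, set $p_k(a)=\alpha\mathbf 1\{a_k=\theta_k\}$. At all other actions, set every $p_k(a)=0$. This changes the factored kernel by at most $t\alpha\le\Delta$ at each pair, so the MDP belongs to the class.

By (7) and Markov's inequality, $\hat a$ is revealing with probability at least $0.9\cdot7/8>3/4$.

Now run the learner, with the same internal randomness, on the kernel that never raises a flag. That run is independent of $\theta$. It coincides with the real run until the first revealing query. Each of its at most $N$ queries, and its final action, is revealing with probability
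$$\Pr\big(\mathrm{Bin}(K,1/W)>t\big)\le e^{-t/6},$$
by the Chernoff bound for $t$ at least twice the mean. Hence $(N+1)e^{-t/6}\ge3/4$. Since $t\ge K/(256\max\{1,\rho\})$, the claim follows. ∎

**Proof of Corollary 4.** The lower bounds are Theorem 3, with $d\le\log_2W$. The first upper bound is Theorem 2 with Plan I, $b=1$ and $p=2n$. The second is Theorem 1 with $S=q$.

For the third, merge the state variables into $n'=\min\{n,\lfloor\rho/C\rfloor\}$ groups of nearly equal size, and treat the groups as the coordinates of $\mathcal S$. The approximating kernel is still factored, now with scopes of size $W^{1+O(n/\rho)}$. Plan II then has bias $O(n'H^2\Delta)$, which is at most $\epsilon/2$ for large $C$. Theorem 2, run at accuracy $c\epsilon$, gives the stated query count. ∎

## E Proofs for Auxiliary Lemmas

For schemes $\omega=\{(B_k,Z_k)\}$ and $\omega'=\{(B'_l,Z'_l)\}$, call each nonempty set $B_k\cap B'_l$ a *cell*. Every block contains at most $b$ cells. Greedy coloring gives three maps into $[b^2]$:

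- $\chi(k)$ separates blocks of $\omega$ that meet a common block of $\omega'$;
- $\chi'(l)$ separates blocks of $\omega'$ that meet a common block of $\omega$;
- $\chi''(k,l)$ separates cells that lie in a common block of either scheme.

Indeed, the three conflict graphs have degrees at most $b(b-1)$, $b(b-1)$ and $2(b-1)$.

### E.1 Proof for Lemma 1

**Step 1. A common partition.** Suppose first that $B_k=B'_k$ for all $k$. We prove the bound with constant $CW$. Fix $x$ and let $t=\mathrm{TV}(F(x),F'(x))/5$, which we may assume is positive. By Lemma A.2(a), $\sum_kD_t(F_k(x),F'_k(x))>1$. So there are weights
$$0\le a_k\le D_t(F_k(x),F'_k(x)),\qquad\sum_ka_k=1.$$
Let $A_k=\{u:D_t(F_k(u),F'_k(u))\ge a_k/54\}$. We claim that $A_k$ has uniform measure at least $1/(3W)$.

Draw $u$ uniformly. Form $u^1,u^2,u^3$ by overwriting $u$ with $x$ on $Z_k$, on $Z_k\cap Z'_k$, and on $Z'_k$, respectively. Then
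$$F_k(x)=F_k(u^1),\quad F'_k(u^1)=F'_k(u^2),\quad F_k(u^2)=F_k(u^3),\quad F'_k(u^3)=F'_k(x).$$
By Lemma A.2(c), at least one $u^j$ lies in $A_k$. Each $u^j$ has density at most $W$ with respect to the uniform law. This proves the claim.

By Lemma A.2(b) and $\sum_ka_k=1$,
$$\mathrm{TV}(F(u),F'(u))\ge c_1t\sum_k\frac{a_k}{54}\mathbf 1\{u\in A_k\}.$$
The right side has mean at least $c_1t/(162W)$, as required.

**Step 2. Different partitions.** Let $\bar F(u)$ and $\bar F'(u)$ be the products of the cell marginals of $F(u)$ and $F'(u)$. Let $\Pi$ replace a distribution by the product of its marginals on the color classes of $\chi'$. This map increases total variation by a factor of at most $b^2$.

Each color class is a union of blocks of $\omega'$, so $\Pi F'(u)=F'(u)$. Each color class meets a block of $\omega$ in at most one cell, so $\Pi F(u)=\bar F(u)$. Writing $e(u)=\mathrm{TV}(F(u),F'(u))$, we get
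$$\mathrm{TV}(\bar F(u),F'(u))\le b^2e(u),\qquad\mathrm{TV}(\bar F'(u),F(u))\le b^2e(u),$$
where the second bound follows by symmetry.

Hence each of the pairs $(F,\bar F)$, $(\bar F,\bar F')$ and $(\bar F',F')$ is within $3b^2e(u)$ at $u$. These pairs are factored over the blocks of $\omega$, the cells, and the blocks of $\omega'$, respectively, with admissible scopes. Apply Step 1 to each pair and add the three bounds. ∎

### E.2 Proof for Lemma 2

**Step 1. A design with short paths.** We construct a list $u_1,\dots,u_{M_0}$ with $M_0=O(Wh\log2p)$. For all $x$ and all admissible $Z,Z'$, it will contain points $w^1,\dots,w^{2h+1}$, not necessarily distinct, with
$$x\sim_Zw^1\sim_{Z'}w^2\sim_Z\cdots\sim_Zw^{2h+1}\sim_{Z'}x.\tag{8}$$
In particular, it will realize every configuration of every admissible scope.

Draw the list uniformly at random. Fix $Z,Z'$ and a configuration of $Z\cap Z'$, and put $W_0=|\mathcal X[Z\cap Z']|$. Each listed point with that configuration defines an edge between $\mathcal X[Z\setminus Z']$ and $\mathcal X[Z'\setminus Z]$. Both sides of this bipartite graph have at most $W/W_0$ vertices.

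We require that every nonempty vertex set $A$, of density $\alpha$ in its side, has a neighborhood of density greater than $\min\{2\alpha,1/2\}$. Put $\kappa=\alpha W/W_0$, so that $\kappa\ge|A|\ge1$. A violation gives a set $A'$ on the other side, of density at most $1/2$ and size at most $2\kappa$, that contains all neighbors of $A$.

Each random point joins $A$ to the complement of $A'$ with probability at least $\kappa/(2W)$. For a given $|A|$, there are at most $(W+1)^{3\kappa}$ pairs $(A,A')$. A violation of that size therefore has probability at most
$$\exp\Big(-\kappa\Big[\frac{M_0}{2W}-3\log(W+1)\Big]\Big).$$
There are at most $J^2W^2$ choices of the ordered pair of scopes, the configuration and $|A|$. For a suitable $M_0=O(Wh\log2p)$, some list has no violation.

For such a list, the endpoints of walks of length $j$ from any vertex have density greater than $1/2$ once $j\ge h$. Consider the graph for the configuration $x[Z\cap Z']$. Walks of length $h$ from $x[Z\setminus Z']$ and walks of length $h+1$ from $x[Z'\setminus Z]$ end on the same side, so two of them meet. The edges of the combined walk give (8).

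**Step 2. The law of a splice.** Let $F\in\mathcal F_\omega$ and condition on the seed. The $B_k$-parts of the responses are then independent across both blocks and entries. So the law of $y^\tau$ is determined by the following data for each $k$:

- how $B_k$ is divided among distinct entries;
- the $Z_k$-configuration of the pair from which each part is read.

We use this criterion for all equivalences below.

**Step 3. Plan I.** A round queries $b^2$ copies of each $u_j$. Let $\mathcal T$ contain all $M^n$ deterministic splices, where $M=b^2M_0$.

Fix $\omega,\omega',x$. Choose listed points $v_k\sim_{Z_k}x$ and $v'_l\sim_{Z'_l}x$. For each cell, choose a path $w^j_{kl}$ as in (8) for the scopes $Z_k,Z'_l$. Describe a splice by the pair (point, copy) from which it reads cell $(k,l)$, and abbreviate $\chi''=\chi''(k,l)$. Then
$$\begin{aligned}(v_k,\chi(k))&\equiv_{\omega'}(v_k,\chi'')\equiv_\omega(w^1_{kl},\chi'')\equiv_{\omega'}(w^2_{kl},\chi'')\equiv_\omega\cdots\\&\equiv_\omega(w^{2h+1}_{kl},\chi'')\equiv_{\omega'}(v'_l,\chi'')\equiv_\omega(v'_l,\chi'(l)).\end{aligned}$$
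In each link, the colorings ensure that both splices read the cells of any block of the indicated scheme from distinct entries. The two points used for a cell agree on that block's scope, by (8) or because they are equal. So Step 2 applies.

The first splice reads all of $B_k$ from one entry at $v_k$, and hence represents $x$ under $\omega$. Likewise, the last represents $x$ under $\omega'$. The chain has $2h+5$ members.

**Step 4. Plan II.** Identify each $\mathcal X_j$ with a cyclic group. The seed consists of independent uniform $\xi,\xi'\in\mathcal X$. For $i,j\le M_0$, entry $(i,j)$ queries $\xi+u_i+u_j$.

Fix $\omega,\omega',x$. For $z\in\mathcal X$, let $i_k(z)$ be the first index with $z+u_i\sim_{Z_k}0$. Let $j_l(z)$ be the first index with $z+u_j\sim_{Z'_l}0$. Both exist by Step 1. Put
$$z_0=\xi+u_1-x,\qquad z=\xi-\xi'-x,\qquad z'=\xi'.$$
Each of these is uniform on $\mathcal X$. Define three splices:

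- $\tau_1$ reads $B_k$ from entry $(i_k(z_0),1)$;
- $\tau_2$ reads cell $(k,l)$ from entry $(i_k(z),j_l(z'))$;
- $\tau_3$ reads $B'_l$ from entry $(1,j_l(z_0))$.

The splice $\tau_1$ reads $B_k$ at the point $x+z_0+u_{i_k(z_0)}\sim_{Z_k}x$, so it represents $x$ under $\omega$. Similarly, $\tau_3$ represents $x$ under $\omega'$.

Within a block $B'_l$, the splice $\tau_2$ groups the cells according to $i_k(z)$. It reads cell $(k,l)$ at
$$x+(z+u_{i_k(z)})+(z'+u_{j_l(z')})\ \sim_{Z'_l}\ x+z+u_{i_k(z)}.$$
By Step 2, under any kernel in $\mathcal F_{\omega'}$, the law of $y^{\tau_2}$ given $(z,z')$ equals the law of $y^{\tau_1}$ given $z_0=z$. Since $z$ and $z_0$ are both uniform, $\tau_1\equiv_{\omega'}\tau_2$. By symmetry, $\tau_2\equiv_\omega\tau_3$.

Taking these three splices for every $(\omega,\omega',x)$ gives an $(M_0^2,3)$-plan with $|\mathcal T|\le3|\mathcal X||\Omega|^2$. ∎
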